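\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\lt}{\vartheta}
\newcommand{\xc}{X^\star}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{Hitting Times and Sharp Thresholds for the Lov\'asz Theta Function\\ on Sparse Planted Colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
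\maketitle

\begin{abstract}
A planted clique cover instance consists of $k$ disjoint cliques on $N$ vertices, with every other pair joined independently with probability $p$. Its complement is a random graph with a planted $k$-coloring. We ask when the planted cover is the unique solution of the semidefinite program for the Lov\'asz theta function. Suppose that $k\le(1/4-\eps)\log N$ and that the smallest clique has $n\gg\log N$ vertices, the sizes being otherwise arbitrary. We prove that with high probability, as noise edges are added one at a time, the program recovers the cover until the very edge that creates a second cover by at most $k$ cliques. For cliques of equal size $n$ and $k=o(n/\log n)$, we show that recovery has a sharp threshold at $(1-p)n=\max\{4k,\log N\}$. In the same setting, the threshold for the weaker property $\lt=k$ agrees asymptotically with this one if and only if $k\ge(1/4-o(1))\log N$. For equal sizes and $(1-p)n\ge\max\{(4+\eps)k,\eps\log N\}$, we also show that the program determines exactly those vertices on which all optimal covers agree. The proofs build an exact dual certificate on the vertices of typical degree and then propagate uniqueness to the others.
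\end{abstract}

\noindent\emph{Keywords}: clique cover, graph coloring, Lov\'asz theta function, exact recovery, hitting time, phase transition

\section{Introduction}

A clique cover of a graph $G=(\V,\E)$ is a partition of $\V$ into cliques, or equivalently a proper coloring of the complement of $G$. Finding a smallest one is NP-hard, and the Lov\'asz theta function is the standard convex relaxation of the problem. Hou, Soh and Varvitsiotis \cite{HSV} asked whether this relaxation, with no rounding and no knowledge of the number of cliques, reveals a cover that has been hidden in random noise. They proved that it does when the noise is weak.

No method can work once the hidden cover has a competitor of the same size. The question we address is how close the relaxation comes to this limit: \emph{does the theta function recover the planted cover whenever the cover is unique?} For up to about $\frac14\log N$ cliques, none of them very small, we show that the answer is yes, with no loss of even a single edge. Beyond that number a spectral obstruction takes over, and we locate it.

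\paragraph{Planted clique cover models.}
Fix a partition of $\V$ into $k\ge2$ sets $\C_1,\dots,\C_k$, and write $\ell(v)$ for the index of the set containing $v$. A \emph{cross pair} is a pair of vertices in different sets. Give each cross pair an independent label, uniform on $[0,1]$. For $p\in[0,1]$ and $q=1-p$, let $H_q$ be the graph of the cross pairs with label at most $q$, and let $G_p$ be its complement. Then $G_p$ is the planted clique cover instance of \cite{HSV} with noise level $p$, and $H_q$ is a random graph with a planted $k$-coloring. As $p$ grows, noise edges enter $G_p$ one at a time in uniformly random order. We use the notation
\[
N=|\V|,\qquad n=\min_l|\C_l|,\qquad D=qn .
\]
Thus $D$ is the expected number of $H_q$-neighbors that a vertex has in the smallest clique, if that clique is not its own. All parameters may depend on $N$, logarithms are natural, and ``with high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$.

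\paragraph{Lov\'asz theta function.}
Let $J$ be the all-ones matrix. The theta function \cite{Lov} is the common value of the semidefinite programs (SDPs)
\begin{align}
\lt(G)&=\min\{t:\ X=tI+A-J\succeq0,\ A_{vw}=0\text{ unless }vw\in\E\},\tag{P}\label{eq:P}\\
&=\max\{\la J,Z\ra:\ Z\succeq0,\ \tr Z=1,\ Z_{vw}=0\text{ for }vw\in\E\}.\tag{D}\label{eq:D}
\end{align}
We identify a solution of \eqref{eq:P} with its matrix $X$. The planted cover gives the feasible solution
\[
\xc=k\sum_{l=1}^k\bone_{\C_l}\bone_{\C_l}^T-J
\]
of value $k$. Adapting the terminology of \cite{HSV}, we say that \emph{weak recovery} holds if $\lt(G)=k$, and that \emph{strong recovery} holds if $\xc$ is the only optimal solution of \eqref{eq:P}. In our usage strong recovery implies weak recovery.

\paragraph{Related work.}
For large cliques of equal size, strong recovery is proved in \cite{HSV} when $p<\min\{1/(4k^2),1/100\}$. The proof goes through a deterministic condition, $c$-SCC, which asks that no vertex be adjacent to more than a fraction $c$ of a clique other than its own. That paper also shows that any $c<1$ makes $\xc$ an extreme point of the feasible region. From experiments with $k=n$, it conjectures that weak and strong recovery undergo phase transitions, and that these coincide in the limit.

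Planted colorings have been studied by Alon and Kahale \cite{AK} and, with a monotone adversary, by Feige and Kilian \cite{FK}. The closest earlier result is due to Coja-Oghlan \cite{CO}. For equal sizes he gives an SDP-based polynomial-time algorithm that finds an optimal coloring when $D\ge\max\{(1+\eps)\log N,\,C_0k\}$, for an unspecified constant $C_0$. Our results concern the bare program \eqref{eq:P}. They identify the best constant in front of $k$ for this program, and they replace the factor $1+\eps$ by an exact hitting time. In the language of vector colorings \cite{KMS}, strong recovery says that the planted coloring is the only strict vector $k$-coloring. Deterministic constructions of uniquely vector colorable graphs appear in \cite{PV,GRRSV}.

In assortative block models, other SDPs attain the exact recovery threshold for two communities \cite{HWX}, for a fixed number of unequal ones \cite{PW}, and for $o(\log N)$ equal ones \cite{ABKK}; see \cite{GFL} for logarithmically many. Hitting-time theorems are known for connectivity \cite{BT} and for generic rigidity \cite{LNPR}. We know of no earlier one for the exactness of a coloring SDP with three or more colors.

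Without planting, the vector chromatic number of a random graph of large constant average degree $d$ is about $\sqrt d/2$ \cite{BKM,BaTr}. This is the origin of our constant $4$. Potechin and Xu \cite{PX} recently obtained the sharp value of $\lt$ on the dense random graph $G(N,1/2)$.

\paragraph{Recovery of planted clique covers via $\lt(G)$.}
Our main result is the following hitting-time theorem.

\begin{result}\label{res:hit}
Fix $\eps>0$. Suppose that $2\le k\le(1/4-\eps)\log N$ and $n/\log N\to\infty$. Then w.h.p., for all $p\in[0,1]$ simultaneously, the following are equivalent for $G_p$:
\begin{itemize}
\item[(a)] strong recovery holds;
\item[(b)] the planted cover is the only partition of $\V$ into at most $k$ cliques;
\item[(c)] no vertex is adjacent to every vertex of a planted clique other than its own.
\end{itemize}
\end{result}

Condition (c) is $c$-SCC for some $c<1$. On these random instances, therefore, the condition that gives extremality in \cite{HSV} already characterizes recovery. For fixed $k$ and equal sizes, the admissible noise rises from a small constant to $1-(1+o(1))k\log N/N$. Corollary~\ref{cor:law} gives the limiting probability of recovery inside the critical window.

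Our second result treats larger numbers of cliques.

\begin{result}\label{res:thr}
Fix $\eps,\delta\in(0,1)$.
\begin{itemize}
\item[(i)] Let the clique sizes be arbitrary. If $D\ge(1+\eps)\max\{4k,\log N\}$, then strong recovery holds w.h.p. If $D\ge\max\{(1+\eps)4k,\delta\log N\}$, then weak recovery holds w.h.p.
\item[(ii)] Let all cliques have size $n$, with $k=o(n/\log n)$. If $D\le(1-\eps)\max\{4k,\log N\}$, then strong recovery fails w.h.p. If $D\le(1-\eps)4k$ and $k\ge\delta\log N$, then weak recovery fails w.h.p.
\end{itemize}
\end{result}

For equal sizes and $k=o(n/\log n)$, the thresholds in $D$ are thus as follows, up to factors $1+o(1)$.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
number of cliques & weak recovery & strong recovery\\ \hline\hline
$k=o(\log N)$ & $o(\log N)$ & $\log N$\\ \hline
$k\sim\kappa\log N$ with $0<\kappa<1/4$ & $4k$ & $\log N$\\ \hline
$k\ge(1/4-o(1))\log N$ & $4k$ & $4k$\\ \hline
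\end{tabular}
\end{center}
In this range the two transitions coincide precisely in the last row. The line $k=n$ used in the experiments of \cite{HSV} lies outside the range, and we do not determine the threshold there. The table also shows that $1/4$ cannot be improved in Result~\ref{res:hit}. Indeed, if $k\ge(1/4+\eps)\log N$ and $D$ is slightly below $4k$, then (c) holds by a union bound while even weak recovery fails.

Our third result describes what happens between the two thresholds. Call a vertex $v$ \emph{pinned} if every optimal $X$ has $X_{vw}=X_{vv}$ for more than half of the vertices $w\in\C_{\ell(v)}$. Call it \emph{frozen} if, in every partition into at most $k$ cliques, its part contains more than half of $\C_{\ell(v)}$. The pinned vertices are those that the SDP determines, and the frozen vertices are those that the graph determines.

\begin{result}\label{res:pin}
Fix $\eps,\delta\in(0,1)$ and let all cliques have size $n$. Then w.h.p., simultaneously for all $p$ with $(1-p)n\ge\max\{(1+\eps)4k,\delta\log N\}$, we have $\lt(G_p)=k$, and a vertex of $G_p$ is pinned if and only if it is frozen. Moreover, all but $N^{1-a'}$ vertices are pinned, where $a'=a'(\eps,\delta)>0$.
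\end{result}

Weak and strong recovery both survive the deletion of noise edges. Hence Result~\ref{res:thr}(i) also holds against an adversary who deletes any noise edges after seeing the graph.

\subsection{Proof Outline}

The certificate in \cite{HSV} is obtained by projecting an explicit matrix onto a subspace, and the error is measured in Frobenius norm. Near the hitting time almost all entries of a certificate must vanish, and some vertices have a single $H_q$-neighbor in some clique. We use a different construction, in four steps.

\paragraph{Step 1: Rigid sets.}
It suffices to find a certificate on a subset of the vertices. Uniqueness then spreads to every vertex with a determined $H_q$-neighbor in each of the other cliques (Section~\ref{sec:rigid}). This division into a core and a remainder is familiar from coloring algorithms \cite{AK}, and the spreading rule is a spherical form of lateration \cite{ZSY}.

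\paragraph{Step 2: Balancing one pair of cliques.}
A certificate must put weights on the edges between each two cliques, with row and column sums that are \emph{exactly} constant. Uniform weights miss this by the fluctuations of the degrees. We show that in a near-optimal bipartite expander of degree $D$, errors of size $\rho$ can be repaired at a cost of $O(\rho/\sqrt D)$ in operator norm, with no logarithmic loss (Section~\ref{sec:balance}).

\paragraph{Step 3: Adding up the repairs.}
On the vertices of typical degree, the repairs for different pairs of cliques are conditionally independent and centered. Their total norm is therefore small, and only the centered adjacency matrix matters. Its normalized norm is about $2\sqrt{k/D}$, which is below $1$ when $D>4k$ (Section~\ref{sec:typical}). The positive results follow in Section~\ref{sec:random}.

\paragraph{Step 4: Failure below $4k$.}
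A difference of two resolvents is almost a feasible solution of \eqref{eq:P} with value less than $k$. An entrywise $\ell_1$ bound, valid for all dual solutions at once, absorbs the error (Section~\ref{sec:failure}).

\section{Rigid sets}\label{sec:rigid}

In this section $G$ is any graph in which $\C_1,\dots,\C_k$ are cliques, and $H$ is its complement. From now on, \emph{neighbors} and \emph{degrees} refer to $H$. The feasible solutions of \eqref{eq:P} with value $k$ form the set
\[
\X(G)=\{X\succeq0:\ X_{vv}=k-1\text{ for all }v,\quad X_{vw}=-1\text{ for all edges }vw\text{ of }H\}.
\]
We call $S\subseteq\V$ \emph{rigid} if every $X\in\X(G)$ agrees with $\xc$ on $S\times S$. A rigid set stays rigid when cross pairs are added to $H$.

\begin{lemma}\label{lem:basic}
If some rigid set has at least $k$ vertices, then $\lt(G)=k$. Strong recovery holds if and only if $\V$ is rigid. Every partition into at most $k$ cliques yields an element of $\X(G)$, and the implications (a)$\Rightarrow$(b)$\Rightarrow$(c) of Result~\ref{res:hit} hold for $G$.
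\end{lemma}

\begin{proof}
If $X$ is feasible with value $t<k$, then $X+(k-t)I$ is a positive definite element of $\X(G)$. Since $\xc$ has rank $k-1$, no set of $k$ or more vertices is then rigid. This proves the first two claims.

A partition into at most $k$ cliques $P$ gives the matrix $k\sum_P\bone_P\bone_P^T-J$. It is positive semidefinite by Cauchy--Schwarz, it lies in $\X(G)$, and it determines the partition. Hence (a) implies (b). A vertex violating (c) can be moved to another clique, so (b) implies (c).
\end{proof}

\begin{lemma}\label{lem:spread}
Let $S$ be a rigid set that meets every $\C_l$. If $v$ has a neighbor in $S\cap\C_l$ for every $l\ne\ell(v)$, then $S\cup\{v\}$ is rigid.
\end{lemma}

\begin{proof}
Write $X\in\X(G)$ as the Gram matrix of vectors $u_w$. By rigidity, $u_w=c_l$ for all $w\in S\cap\C_l$, where $\|c_l\|^2=k-1$ and $\la c_l,c_{l'}\ra=-1$ for $l\ne l'$. In particular $\sum_lc_l=0$. By assumption $\la u_v,c_l\ra=-1$ for $l\ne\ell(v)$, so $\la u_v,c_{\ell(v)}\ra=k-1$. Both vectors have squared norm $k-1$, so they are equal.
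\end{proof}

\begin{lemma}\label{lem:cert}
Let $U_l\subseteq\C_l$ satisfy $1\le|U_l|\le n$, and put $U=\bigcup_lU_l$. Let $\Pi$ be the orthogonal projection onto the vectors in $\R^U$ that sum to zero on every $U_l$. Suppose that $W\in\R^{U\times U}$ is symmetric, is supported on the edges of $H$, and satisfies
\begin{equation}\label{eq:marg}
\sum_{w\in U_l}W_{vw}=\frac{n}{|U_{\ell(v)}|}\qquad\text{for all }v\in U\text{ and }l\ne\ell(v).
\end{equation}
If $\|\Pi W\Pi\|<1$, then $U$ is rigid.
\end{lemma}

\begin{proof}
Put $g_v=n/|U_{\ell(v)}|\ge1$ and $Z=\diag(g)+W$. When $H$ is complete multipartite and the blocks of $W$ are constant, this is a multiple of the matrix $Z^\star$ of \cite{HSV}.

By \eqref{eq:marg}, $Z\bone_{U_l}=g$ for every $l$. So the span of the vectors $\bone_{U_l}$ is invariant under $Z$. On this span $Z$ has rank one, and its eigenvector $g$ has a positive eigenvalue. On the orthogonal complement, which is the range of $\Pi$, we have $Z\succeq(1-\|\Pi W\Pi\|)I$. Hence $Z\succeq0$, and $\ker Z$ is spanned by the differences $\bone_{U_l}-\bone_{U_{l'}}$.

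Let $X\in\X(G)$, and let $X_U$ be its restriction to $U\times U$. The columns of $\xc_U$ lie in $\ker Z$, and $X$ agrees with $\xc$ on the support of $Z$. Thus $\la Z,X_U\ra=\la Z,\xc_U\ra=0$, which forces $ZX_U=0$. It follows that $X_U$ is constant on every block $U_l\times U_{l'}$. Each diagonal block contains an entry $k-1$. Each other block contains an edge of $H$ by \eqref{eq:marg}, and hence an entry $-1$. Therefore $X_U=\xc_U$.
\end{proof}

\section{Balancing a bipartite expander}\label{sec:balance}

For a matrix $F\in\R^{S\times T}$, let $\partial F\in\R^{S\cup T}$ list its row sums and column sums. Let $\Pi_S$ be the orthogonal projection onto the vectors in $\R^S$ with sum zero.

\begin{lemma}\label{lem:balance}
For every $K\ge1$ there are constants $C_K$ and $D_K$ with the following property. Let $D\ge D_K$, and let $M$ be the biadjacency matrix of a bipartite graph with sides $S,T$ of size at most $n$. Suppose that all degrees lie in $[D/2,2D]$ and that $\|M-(D/n)J\|\le K\sqrt D$. Let $b\in\R^{S\cup T}$ have sum zero on each side, with $\|b\|_\infty\le\rho$. Then there is a matrix $F$, supported on the edges, such that
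\[
\partial F=b\qquad\text{and}\qquad\|\Pi_SF\Pi_T\|\le C_K\,\rho/\sqrt D .
\]
\end{lemma}

\begin{proof}
Let $\widehat M$ be the adjacency matrix of the graph on $S\cup T$, and let $\Delta$ be the diagonal matrix of degrees. The matrix $\Delta_S^{-1/2}M\Delta_T^{-1/2}$ has largest singular value $1$, with singular vectors $\Delta^{1/2}\bone_S$ and $\Delta^{1/2}\bone_T$. It is within $\lambda:=2K/\sqrt D$ of a matrix of rank one, so its other singular values are at most $\lambda$. We take $D_K=64K^2$, so that $\lambda\le1/2$. We build $F$ as a sum of matrices, each of which reduces the remaining demand.

\paragraph{Making the demand small in $\ell_2$.}
Put $\phi=\Delta^{-1}b$ and $F_1=\diag(\phi_S)M+M\diag(\phi_T)$. Since $J\Pi_T=0$ and $\Pi_SJ=0$, we may replace $M$ by $M-(D/n)J$ in $\Pi_SF_1\Pi_T$. Hence
\[
\|\Pi_SF_1\Pi_T\|\le2\|\phi\|_\infty K\sqrt D\le4K\rho/\sqrt D .
\]
The remaining demand is $b'=b-\partial F_1=-\widehat M\Delta^{-1}b$. It has sum zero on each side, and $\|b'\|_\infty\le4\rho$. The vector $\Delta^{-1/2}b$ is orthogonal to the two top singular vectors, so $\|\Delta^{-1/2}b'\|_2\le\lambda\|\Delta^{-1/2}b\|_2$.

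Apply the same operation to $b'$. This costs at most $16K\rho/\sqrt D$ and leaves a demand $b''$ with
\[
\|b''\|_\infty\le16\rho,\qquad \|b''\|_2^2\le4\lambda^4\|b\|_2^2\le128K^4\rho^2n/D^2 .
\]

\paragraph{Removing the large entries.}
Call $v$ \emph{heavy} if $|b''_v|>12K^2\rho/\sqrt D$. There are at most $n/D$ heavy vertices. Let $Y$ be a set of heavy vertices in $S$, with neighborhood $\Gamma(Y)$. Then
\[
\|M^T\bone_Y\|_2\le K\sqrt{D|Y|}+D|Y|/\sqrt n\le2K\sqrt{D|Y|},
\]
and therefore
\[
D|Y|/2\le\la M^T\bone_Y,\bone_{\Gamma(Y)}\ra\le2K\sqrt{D|Y|\,|\Gamma(Y)|}.
\]
Thus $|\Gamma(Y)|\ge s|Y|$, where $s=\lfloor D/(16K^2)\rfloor\ge D/(32K^2)$. By Hall's theorem, the heavy vertices in $S$ can be assigned disjoint sets of $s$ neighbors each.

Put weight $b''_v/s$ on each of the $s$ edges assigned to $v$. The resulting matrix has orthogonal rows, so its norm is at most $16\rho/\sqrt s$. It meets the demand of each heavy $v\in S$ and changes each demand in $T$ by at most $16\rho/s$. Do the same for the heavy vertices in $T$, again using the values of $b''$. The remaining demand $b'''$ has equal sums on $S$ and $T$, and
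\[
\|b'''\|_\infty\le\rho':=12K^2\rho/\sqrt D+16\rho/s=O_K(\rho/\sqrt D).
\]

\paragraph{Routing the remainder.}
Regard an edge weight as a signed flow from $S$ to $T$, with supplies $b'''$ on $S$ and $-b'''$ on $T$. The total supply is zero, so the net supply of any $Y\subseteq S\cup T$ is at most $\rho'\min\{|Y|,|Y^c|\}$ in absolute value. The normalized Laplacian has spectral gap at least $1-\lambda\ge1/2$. Writing $\vol$ for the sum of the degrees, the number of edges leaving $Y$ is therefore at least
\[
\frac12\cdot\frac{\vol(Y)\vol(Y^c)}{\vol(S\cup T)}\ge\frac D8\min\{|Y|,|Y^c|\}.
\]
By the max-flow min-cut theorem, the supplies can be routed with at most $8\rho'/D$ on every edge. The absolute row and column sums of the corresponding matrix are at most $16\rho'$, and hence so is its norm. The sum of all the matrices constructed is the required $F$.
\end{proof}

\section{Exact recovery on the typical vertices}\label{sec:typical}

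Throughout this section we fix $\eps,\delta\in(0,1]$, put $H=H_q$, and assume that
\begin{equation}\label{eq:range}
D\ge\max\{(1+\eps)4k,\ \delta\log N\}.
\end{equation}
Fix subsets $V_l\subseteq\C_l$ of size exactly $n$. Given $\eta\in(0,1/20]$, call a vertex $v\in\V$ \emph{typical} if, for every $l\ne\ell(v)$, its number of neighbors in $V_l$ lies in $[(1-\eta)D,(1+\eta)D]$. Let $U_l$ be the set of typical vertices in $V_l$, and let $U=\bigcup_lU_l$.

\begin{theorem}\label{thm:core}
There is $\eta=\eta(\eps,\delta)\in(0,1/20]$ such that, under \eqref{eq:range}, w.h.p.\ the set of all typical vertices is rigid and $|U_l|\ge(1-\eta)n$ for every $l$.
\end{theorem}

\subsection{Probabilistic estimates}

We use the following bound of Lata\l a, van Handel and Youssef \cite[Section 4]{LvHY}.

\begin{theorem}\label{thm:lvhy}
For every $\alpha\in(0,1]$ there is a constant $C_\alpha$ with the following property. Let $B$ be a symmetric $r\times r$ matrix whose entries on and above the diagonal are independent and centered, with $|B_{ij}|\le\sigma_*$ and $\max_i\sum_j\Ex B_{ij}^2\le\sigma^2$. Then for all $t\ge0$,
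\[
\Pb\big(\|B\|\ge2(1+\alpha)\sigma+t\big)\le r\exp\big(-t^2/(C_\alpha\sigma_*^2)\big).
\]
\end{theorem}

The next lemma is a variant of a theorem of Bandeira and Ding \cite{BD}. We include their comparison argument because our blocks are not identically distributed.

\begin{lemma}\label{lem:blocks}
Let $F$ be a symmetric matrix of order at most $N$, divided into $k\times k$ blocks, with $k\le N$ and zero diagonal blocks. Suppose that the blocks above the diagonal are independent and centered, and have norm at most $\rho$. Then $\|F\|\le C\rho(\sqrt k+\sqrt{\log N})$ with probability at least $1-N^{-2}$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Expand $\Ex\tr F^{2s}$ as a sum over closed walks of length $2s$ in the complete graph $K_k$. A walk that uses some edge exactly once contributes zero. Every other walk contributes at most $N\rho^{2s}$.

Let $Y$ be a symmetric $k\times k$ matrix with zero diagonal, whose entries above the diagonal are independent and equal $2$ with probability $1/3$ and $-1$ otherwise. These entries have mean zero, and all their higher moments are at least $1$. So the number of contributing walks is at most $\Ex\tr Y^{2s}\le k\,\Ex\|Y\|^{2s}$. By the standard norm bound for matrices with independent bounded entries \cite[Section 4.4]{Ver}, this is at most $k(C'(\sqrt k+\sqrt s))^{2s}$. Take $s=\lceil\log N\rceil$ and apply Markov's inequality at the level $e^2C'\rho(\sqrt k+\sqrt s)$.
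\end{proof}

For the rest of the paper, put
\[
a=\delta\eta^2/20\qquad\text{and}\qquad\beta=N^{-a}.
\]

\begin{lemma}\label{lem:atyp}
Let $N$ be large and $S\subseteq\V$. Let $P$ be a set of cross pairs that contains every cross pair inside $S$, such that each vertex of $S$ lies in at most $\eta D/2$ pairs of $P$. Conditionally on the labels of $P$, the events ``$w$ is atypical'', for $w\in S$, are independent and have probability at most $\beta$.

In particular, this holds for $S=\C_l$ when $P$ is empty, and when $P$ consists of all cross pairs containing one vertex $v\notin\C_l$.
\end{lemma}

\begin{proof}
Outside $P$, these events depend on disjoint sets of pairs. The pairs of $P$ contribute at most $\eta D/2$ to the deviation of any degree of $w$ from its mean. By Bernstein's inequality, the conditional probability that $w$ is atypical is at most $2k\exp(-\eta^2D/12)$. Since $k\le D$ and $D\ge\delta\log N$, this is at most $\beta$ for large $N$.
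\end{proof}

Let $M$ be the adjacency matrix of $H$ on $\bigcup_lV_l$, and let $M_{ll'}$ be its $V_l\times V_{l'}$ block.

\begin{lemma}\label{lem:good}
There is $K=K(\delta)\ge1$ such that, for every fixed $\eta$, the following hold w.h.p.
\begin{itemize}
\item[(1)] $|U_l|\ge(1-\eta)n$ for every $l$.
\item[(2)] Every typical $v\in\V$ has at least $(1-2\eta)D$ neighbors in each $U_l$ with $l\ne\ell(v)$.
\item[(3)] $\|M_{ll'}-qJ\|\le K\sqrt D$ for all $l\ne l'$.
\item[(4)] $\|M-\Ex M\|\le(1-\eps/4)D$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $n\ge D\to\infty$. By Lemma~\ref{lem:atyp}, (1) fails with probability at most $k2^n\beta^{\eta n}=o(1)$.

For (2), condition on the labels of the pairs containing $v$. They determine whether $v$ is typical, and if it is, then $v$ has at most $2D$ neighbors in $V_l$. More than $\eta D$ of these are atypical with probability at most $4^D\beta^{\eta D}$. The sum of this bound over $v$ and $l$ is $o(1)$.

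For (3), apply Theorem~\ref{thm:lvhy} with $\alpha=1$ to the centered adjacency matrix of the bipartite graph between $V_l$ and $V_{l'}$. With probability at least $1-N^{-3}$ its norm is at most $4\sqrt D+O(\sqrt{\log N})$. Now use $D\ge\delta\log N$ and a union bound.

For (4), apply Theorem~\ref{thm:lvhy} with $\sigma^2=kD$, $\sigma_*=1$ and $\alpha=\eps/50$. W.h.p.
\[
\frac{\|M-\Ex M\|}{D}\le2(1+\alpha)\sqrt{\frac kD}+O_\eps\Big(\frac{\sqrt{\log N}}D\Big)\le\frac{1+\alpha}{\sqrt{1+\eps}}+o(1).
\]
Since $(1+\eps)^{-1/2}\le1-0.29\eps$ on $[0,1]$, this is at most $1-\eps/4$ for large $N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:core}}

\paragraph{Weights for one pair of cliques.}
For $l<l'$, let $M'$ be the restriction of $M_{ll'}$ to $U_l\times U_{l'}$, and put $C'=4K+6C_K$. Let $\mathcal W_{ll'}$ be the set of matrices $W'$ that are supported on the edges of $M'$, have row sums $n/|U_l|$ and column sums $n/|U_{l'}|$, and satisfy
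\begin{equation}\label{eq:blockerr}
\|\Pi_{U_l}(W'-M'/D)\Pi_{U_{l'}}\|\le C'\eta/\sqrt D .
\end{equation}
This set is closed and convex. We regard it as empty if $U_l$ or $U_{l'}$ is empty.

We claim that $\mathcal W_{ll'}$ is nonempty when (1)--(3) of Lemma~\ref{lem:good} hold and $N$ is large. All degrees of $M'$ then lie in $[(1-2\eta)D,(1+\eta)D]$. Let $\gamma$ be $n$ divided by the number of edges of $M'$. Then $1-\eta\le\gamma D\le1+4\eta$. The vector
\[
b_v=n/|U_{\ell(v)}|-\gamma\deg_{M'}(v)\qquad(v\in U_l\cup U_{l'})
\]
has sum zero on each side, and $\|b\|_\infty\le6\eta$. Let $F$ be the matrix given by Lemma~\ref{lem:balance}. Then $W'=\gamma M'+F$ has the required row and column sums. Since $W'-M'/D=(\gamma-1/D)M'+F$ and $\|\Pi_{U_l}M'\Pi_{U_{l'}}\|\le K\sqrt D$, it also satisfies \eqref{eq:blockerr}. This proves the claim.

Whenever $\mathcal W_{ll'}$ is nonempty, let $W_{ll'}$ be its unique element of least Frobenius norm, and put
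\[
E_{ll'}=\Pi_{U_l}(W_{ll'}-M'/D)\Pi_{U_{l'}}.
\]
Otherwise put $E_{ll'}=0$. Let $E$ be the symmetric matrix on $U$ with these blocks above the diagonal and zero diagonal blocks. Every block of $E$ has norm at most $C'\eta/\sqrt D$, whether or not the events of Lemma~\ref{lem:good} occur.

\paragraph{The errors are conditionally independent and centered.}
For $l\ne l'$, let $B_{l,l'}$ be the set of vertices of $V_l$ whose number of neighbors in $V_{l'}$ lies outside $[(1-\eta)D,(1+\eta)D]$. Condition on all of these sets. They determine $U_l=V_l\setminus\bigcup_{l'}B_{l,l'}$. The sets $B_{l,l'}$ and $B_{l',l}$ depend only on $M_{ll'}$, so the blocks $M_{ll'}$ with $l<l'$ remain independent. Given the sets $U_l$, the matrix $E_{ll'}$ is a function of $M_{ll'}$. Hence the blocks $E_{ll'}$ with $l<l'$ are conditionally independent.

Now permute the rows of $M_{ll'}$ indexed by $U_l$. This does not change $B_{l,l'}$, which is disjoint from $U_l$. It does not change $B_{l',l}$ either, because column sums are preserved. So it preserves the conditional law of $M_{ll'}$. By the uniqueness of the least-norm element, it permutes the rows of $E_{ll'}$ in the same way. The conditional mean of $E_{ll'}$ therefore has identical rows. Its columns sum to zero, so it vanishes.

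By Lemma~\ref{lem:blocks} and \eqref{eq:range}, w.h.p.
\[
\|E\|\le CC'\eta\,\frac{\sqrt k+\sqrt{\log N}}{\sqrt D}\le CC'\eta\,(1+\delta^{-1/2}).
\]
The constant $C'$ depends only on $\delta$. We choose $\eta$ so that the right-hand side is at most $\eps/8$.

\paragraph{Concluding the proof.}
W.h.p.\ all the blocks $W_{ll'}$ exist. They form a symmetric matrix $W$ with zero diagonal blocks that satisfies \eqref{eq:marg}. The matrix $\Ex M$ is constant on blocks, so
\[
\Pi W\Pi=D^{-1}\,\Pi(M-\Ex M)_U\Pi+E .
\]
By Lemma~\ref{lem:good}(4), $\|\Pi W\Pi\|\le1-\eps/8$. Hence $U$ is rigid by Lemma~\ref{lem:cert}. By Lemma~\ref{lem:good}(2) and Lemma~\ref{lem:spread}, we can add the other typical vertices to it one at a time.\qed

\section{Recovery for planted clique cover instances}\label{sec:random}

\subsection{Proof of Result \ref{res:thr}(i)}

Under \eqref{eq:range}, Theorem~\ref{thm:core} gives a rigid set with at least $k$ vertices, so weak recovery follows from Lemma~\ref{lem:basic}.

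Suppose also that $D\ge(1+\eps)\log N$. Fix $v$ and $l\ne\ell(v)$, and let $j$ be the number of neighbors of $v$ in $V_l$. By Lemma~\ref{lem:atyp}, the probability that none of them is typical is at most
\[
\Ex\beta^j=(1-q(1-\beta))^n\le e^{-(1-\beta)D}.
\]
There are at most $Nk\le De^{D/(1+\eps)}$ choices of $(v,l)$. So w.h.p.\ every vertex has a typical neighbor in each of the other cliques, and $\V$ is rigid by Lemma~\ref{lem:spread}.\qed

\subsection{Proof of Result \ref{res:hit}}

By Lemma~\ref{lem:basic}, we only have to show that (c) implies (a). Condition (c) says that every vertex has an $H_q$-neighbor in each of the other cliques.

We may assume that $\eps<1/4$. Let $q_0=(1-\eps)\log N/n$. Then $q_0n\ge(1+\eps)4k$, so \eqref{eq:range} holds at $q_0$ with $\delta=1/2$. Define the typical vertices with respect to $H_{q_0}$. By Theorem~\ref{thm:core}, w.h.p.\ they form a set that meets every clique and is rigid for all $q\ge q_0$. Put
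\[
\xi=\min\{\eps,a/4\},\qquad q_1=(1-\xi)\log N/n\ge q_0 .
\]

\paragraph{Before $q_1$, condition (c) fails.}
At least $N/2$ vertices lie outside a smallest clique. Since $q_1\to0$, each of them has no $H_{q_1}$-neighbor in that clique with probability $(1-q_1)^n=N^{-1+\xi+o(1)}$. These events are independent, so w.h.p.\ one of them occurs. Then (c) fails for all $q\le q_1$.

\paragraph{After $q_1$, a neighbor guarantees a typical neighbor.}
Fix $v$ and $l\ne\ell(v)$. List the vertices $w\in\C_l$ in increasing order of the label of $vw$, and let $j$ be the number of $H_{q_1}$-neighbors of $v$ in $\C_l$. Call $(v,l)$ \emph{bad} if the first $\max\{j,1\}$ vertices of the list are all atypical.

The list and the number $j$ are determined by the labels of the pairs containing $v$. By Lemma~\ref{lem:atyp} and the inequality $\max\{j,1\}\ge(j+1)/2$,
\[
\Pb\big((v,l)\text{ is bad}\big)\le\sqrt\beta\;\Ex\big(\sqrt\beta\big)^j\le\sqrt\beta\,\exp\big(-(1-\sqrt\beta)q_1n\big)=N^{-a/2-1+\xi+o(1)}.
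\]
There are $N^{1+o(1)}$ pairs $(v,l)$, and $\xi\le a/4$. So w.h.p.\ no pair is bad.

Suppose now that $q>q_1$ and that (c) holds at $q$. For every $v$ and $l\ne\ell(v)$, the first $\max\{j,1\}$ vertices of the list are then $H_q$-neighbors of $v$, and one of them is typical. By Lemma~\ref{lem:spread}, $\V$ is rigid.\qed

\begin{corollary}\label{cor:law}
Fix $\eps>0$ and $x\in\R$. Let all cliques have size $n$, with $2\le k\le(1/4-\eps)\log N$. If $(1-p)n=\log(N(k-1))+x$, then the probability of strong recovery tends to $\exp(-e^{-x})$.
\end{corollary}

\begin{proof}
Consider the $N(k-1)$ events ``$v$ has no neighbor in $\C_l$'', where $l\ne\ell(v)$. Each depends on $n$ pairs, and any two share at most one pair. For fixed $r$, any $r$ of them therefore occur together with probability $(1+o(1))(1-q)^{rn}$. Since $q^2n\to0$, we have $N(k-1)(1-q)^n\to e^{-x}$. By the method of factorial moments, the number of events that occur is asymptotically Poisson with mean $e^{-x}$. Now apply Result~\ref{res:hit}.
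\end{proof}

\subsection{Proof of Result \ref{res:pin}}

Let $q_0n=\max\{(1+\eps)4k,\delta\log N\}$, where we may assume that $q_0\le1$. If $q_0n\ge2\log N$, then Result~\ref{res:thr}(i) gives strong recovery for all $q\ge q_0$, and every vertex is both pinned and frozen. Otherwise $k\le\log N$. Put $q_2=2\log N/n$. The same argument covers all $q\ge q_2$, so it remains to consider $q\in[q_0,q_2]$.

Define the typical vertices with respect to $H_{q_0}$. By Theorem~\ref{thm:core} and Lemma~\ref{lem:basic}, w.h.p.\ they form a rigid set and $\lt=k$ for all $q\ge q_0$. By Lemma~\ref{lem:atyp} and Markov's inequality, w.h.p.\ at most $N^{1-a/2}$ vertices are atypical.

We claim that w.h.p.\ the atypical vertices induce a forest in $H_{q_2}$. Let $L=\lceil2/a\rceil$, and note that $d_2:=q_2N\le2\log^2N$. Apply Lemma~\ref{lem:atyp} to sets $S$ of at most $L$ vertices, conditioning on the labels inside $S$. The expected number of paths on $L$ atypical vertices is at most $Nd_2^{L-1}\beta^L=o(1)$. For $3\le r\le L$, the expected number of cycles on $r$ atypical vertices is at most $(d_2\beta)^r=o(1)$. A longer cycle contains a path on $L$ vertices, so the claim follows.

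Fix $q\in[q_0,q_2]$. Starting from the typical vertices, add vertices by Lemma~\ref{lem:spread} for as long as possible, and call the resulting rigid set $Q$. It contains more than half of every clique, so its vertices are pinned. Every pinned vertex is frozen, because every partition into at most $k$ cliques gives an optimal solution.

It remains to show that no vertex $v\notin Q$ is frozen. Give each $w\notin Q$ the list of those colors $l$ for which $w$ has no neighbor in $Q\cap\C_l$. This list contains $\ell(w)$ and, by the maximality of $Q$, at least one other color. The graph $H_q-Q$ is a forest. Give $v$ a color from its list other than $\ell(v)$. Then color the tree containing $v$ outwards from $v$, giving each vertex a color from its list that differs from its parent's. Let all other vertices keep their planted colors. This is a proper $k$-coloring of $H_q$ that separates $v$ from $Q\cap\C_{\ell(v)}$, so $v$ is not frozen.\qed

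\section{Failure of recovery}\label{sec:failure}

The spectral obstruction comes from the noise alone. The next theorem extends the upper bounds of \cite{BKM,BaTr} to the growing degrees that we need, with equality constraints on the edges as in \eqref{eq:P}.

\begin{theorem}\label{thm:upper}
Fix $c_0,\eps>0$. Let $H'$ be the Erd\H os--R\'enyi graph $G(N,q)$, where $d:=qN\ge c_0\log^2N$ and $q\log N\to0$. Then w.h.p.\ $\lt(\overline{H'})\le(1+\eps)\sqrt d/2$.
\end{theorem}

In this section $M$ denotes the adjacency matrix of $H'$, and $B=(M-\Ex M)/\sqrt d$. By Theorem~\ref{thm:lvhy}, w.h.p.\ $\|B\|\le2+o(1)$.

\subsection{Entries of the resolvent}

\begin{lemma}\label{lem:res}
Fix $\mu\in(0,1)$ and $t>0$, and let $z=\mu+1/\mu$. Then w.h.p.\ the matrix $R=(zI+B)^{-1}$ exists, is positive definite, and satisfies
\[
|R_{vv}-\mu|\le t\quad\text{for all }v,\qquad|\sqrt d\,R_{vw}+\mu^2|\le t\quad\text{for all edges }vw\text{ of }H'.
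\]
\end{lemma}

\begin{proof}
Put $z'=(z+2)/2$ and $K=1/(z-z')$. A superscript indicates that the rows and columns of the listed vertices have been deleted from $B$, and $R^{(\cdot)}=(zI+B^{(\cdot)})^{-1}$. W.h.p.\ $\|B\|\le z'$. On this event every principal submatrix of $B$ has norm at most $z'$, and all the resolvents are positive definite with norm at most $K$. So whenever we condition on a principal submatrix below, we need only consider values of it with norm at most $z'$.

\paragraph{Diagonal entries.}
Let $b$ be column $v$ of $B$ without its diagonal entry. Then $R_{vv}=(z-b^TR^{(v)}b)^{-1}$. Condition on $B^{(v)}$. The function $b\mapsto(b^TR^{(v)}b)^{1/2}$ is convex and $\sqrt K$-Lipschitz, and the coordinates of $b$ are independent and lie in intervals of length $d^{-1/2}$. By Talagrand's convex concentration inequality \cite{Tal}, with probability at least $1-N^{-2}$,
\[
b^TR^{(v)}b=\frac{1-q}N\tr R^{(v)}+O\big(K\sqrt{\log N/d}\big).
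\]
Interlacing gives $|\tr R^{(v)}-\tr R|\le K$. Since $d\to\infty$, the spectrum of $B$ obeys the semicircle law \cite{TVW}, so $N^{-1}\tr R\to\mu$ in probability. Hence w.h.p.\ $R_{vv}=(z-\mu)^{-1}+o(1)=\mu+o(1)$, uniformly in $v$.

\paragraph{A bilinear form.}
Let $x_i$ be independent Bernoulli$(q)$ variables, and let $y$ be a fixed vector. From $e^s-1-s\le s^2e^{|s|}$ we get, for all $\lambda,\tau>0$,
\begin{equation}\label{eq:mgf}
\Pb\Big(\Big|\sum_i(x_i-q)y_i\Big|\ge\tau\Big)\le2\exp\big(-\lambda\tau+q\lambda^2\|y\|_2^2\,e^{\lambda\|y\|_\infty}\big).
\end{equation}
For $v\ne w$, let $b_v$ and $b_w$ be the corresponding columns of $B$ with entries $v$ and $w$ deleted, and put $y=R^{(vw)}b_w$. We show that w.h.p.\ $\sqrt d\,b_v^Ty=o(1)$, uniformly in $v$ and $w$.

First condition on $B^{(vw)}$, and apply \eqref{eq:mgf} to a row of $R^{(vw)}$. Such a row has $\ell_2$-norm at most $K$. Take $\lambda=\log(1/q)/(2K)$ and $\tau=5\log N/\lambda$. The second term in the exponent is at most $\sqrt q\log^2(1/q)=o(1)$. A union bound over $v$, $w$ and the rows shows that w.h.p., for all $v\ne w$,
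\[
\|y\|_\infty\le\frac{10K\log N}{\sqrt d\,\log(1/q)}\le\frac{C_1}{\log N},
\]
where $C_1=C_1(K,c_0)$. The last inequality is clear if $d\ge\log^4N$. Otherwise it follows from $\log(1/q)\ge\frac12\log N$ and $d\ge c_0\log^2N$.

Next condition on $B^{(v)}$, which determines $y$ and is independent of $b_v$. We may assume that $\|y\|_2\le Kz'$ and $\|y\|_\infty\le C_1/\log N$. Fix $\tau>0$ and apply \eqref{eq:mgf} with $\lambda=4\log N/\tau$. The second term in the exponent is $O(q\log^2N)=o(\log N)$. So $|\sqrt d\,b_v^Ty|\ge\tau$ has probability at most $N^{-4+o(1)}$, and a union bound completes this step.

\paragraph{Entries on edges.}
By the Schur complement formula, the $\{v,w\}$ block of $R$ is the inverse of a $2\times2$ matrix with off-diagonal entry $B_{vw}-b_v^Ty$. Therefore
\[
R_{vw}=-(B_{vw}-b_v^Ty)(R_{vv}R_{ww}-R_{vw}^2).
\]
On an edge, the first factor in parentheses is $(1+o(1))/\sqrt d$ and the second is at most $K^2$. So $R_{vw}=o(1)$, the second factor is $\mu^2+o(1)$, and the lemma follows.
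\end{proof}

\subsection{A bound on all dual solutions}

Let $\Lambda$ be the maximum of $\sum_{v\ne w}|Z_{vw}|$ over the feasible solutions $Z$ of \eqref{eq:D} for $\overline{H'}$. These matrices are supported on the diagonal and the edges of $H'$.

\begin{lemma}\label{lem:l1}
We have $\Ex\Lambda=O(\sqrt d)$.
\end{lemma}

\begin{proof}
Let $\mathcal D=\{Z\succeq0:\tr Z\le1\}$. Because of the support of the feasible solutions,
\[
(1-q)\Lambda\le2\sup_{Z\in\mathcal D}\sum_{v<w}(M_{vw}-q)|Z_{vw}|.
\]
Let $\sigma_{vw}=\sigma_{wv}$ be independent uniform signs. By symmetrization, the expected supremum is at most $2\,\Ex\sup_{\mathcal D}|\sum_{v<w}\sigma_{vw}M_{vw}|Z_{vw}||$. The contraction principle \cite[Theorem 4.12]{LT} says that $1$-Lipschitz functions vanishing at $0$ can be removed from such a Rademacher average at the cost of a factor $2$. So the expected supremum is at most
\[
4\,\Ex\sup_{Z\in\mathcal D}\Big|\sum_{v<w}\sigma_{vw}M_{vw}Z_{vw}\Big|\le2\,\Ex\|(\sigma_{vw}M_{vw})_{v,w}\|.
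\]
By Theorem~\ref{thm:lvhy}, the right-hand side is $O(\sqrt d+\sqrt{\log N})=O(\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix a small $s>0$. Let $R_1$ and $R_2$ be the resolvents of Lemma~\ref{lem:res} for $\mu_1=1-s$ and $\mu_2=1-2s$. Since $\mu_1+1/\mu_1<\mu_2+1/\mu_2$, w.h.p.\ the matrix $X=(R_1-R_2)/s$ is positive semidefinite. For every fixed $t>0$, w.h.p.
\[
X_{vv}\le1+t\quad\text{for all }v,\qquad|\sqrt d\,X_{vw}+2-3s|\le t\quad\text{for all edges }vw\text{ of }H'.
\]
Let $Z$ be optimal in \eqref{eq:D} for $\overline{H'}$. Its off-diagonal entries sum to $\lt(\overline{H'})-1$, so
\[
0\le\la X,Z\ra\le1+t-\frac{2-3s}{\sqrt d}\big(\lt(\overline{H'})-1\big)+\frac{t\Lambda}{\sqrt d}.
\]
By Lemma~\ref{lem:l1} and Markov's inequality, the last term is at most $\sqrt t$ with probability $1-O(\sqrt t)$. Since $s$ and $t$ can be arbitrarily small, the theorem follows.
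\end{proof}

\subsection{Proof of Result \ref{res:thr}(ii)}

The hypothesis $k=o(n/\log n)$ gives $\log N\le2\log n$ for large $N$, and hence $k\log N=o(n)$.

Suppose first that $k\ge\delta\log N$ and $D\le(1-\eps)4k$. By monotonicity we may take $D=(1-\eps)4k$. Add each pair inside a planted clique to $H_q$ independently with probability $q$. The result is an Erd\H os--R\'enyi graph $H'\supseteq H_q$ with $d=4(1-\eps)k^2$ and $q\log N\to0$. By Theorem~\ref{thm:upper}, w.h.p.
\[
\lt(G_p)\le\lt(\overline{H'})\le(1+o(1))\sqrt{1-\eps}\;k<k .
\]
Thus weak recovery fails.

Now suppose that $D\le(1-\eps)\max\{4k,\log N\}$. If $4k\ge\log N$, the previous paragraph applies with $\delta=1/4$. Otherwise $D\le(1-\eps)\log N$ and $q\to0$. Each of the at least $N/2$ vertices outside $\C_1$ then has no neighbor in $\C_1$ with probability at least $N^{-1+\eps-o(1)}$, independently of the others. So w.h.p.\ (c) fails, and strong recovery fails by Lemma~\ref{lem:basic}.\qed

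\section{Future directions}

\paragraph{A hitting time beyond $\frac14\log N$ cliques.}
When $k\ge(1/4+\eps)\log N$ and $k=o(n/\log n)$, we have shown for equal sizes that weak and strong recovery have the same first-order threshold. We conjecture that w.h.p.\ they are lost at the same edge. A proof would have to rule out an exact tangency between the semidefinite cone and a subspace defined by discrete random data.

\paragraph{Very sparse complements.}
For $k=o(\log N)$, our results place the weak threshold at $o(\log N)$ but do not locate it. We expect it to be $(4+o(1))k$ whenever $k\to\infty$ in this range. The term $\sqrt{\log N}$ in Lemma~\ref{lem:blocks} is the main obstacle to extending our argument.

\paragraph{Unequal sizes.}
Results~\ref{res:hit} and~\ref{res:thr}(i) allow unequal cliques, but the certificate uses only $n$ vertices of each. For unequal sizes the spectral threshold should depend on the whole size distribution, and it remains to determine it when the complement is sparse.

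\end{document}
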